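# A Short Proof of the Uniform Central Limit Theorem for the Empirical Density of an Ergodic Diffusion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a stationary scalar diffusion with continuous drift and continuous, positive diffusion coefficient. Van Zanten showed that its normalized empirical density converges weakly to a Gaussian process, uniformly on compact intervals. We give a short proof of this theorem that needs only one of its two integrability conditions, namely finiteness of the limiting variance. We stop the diffusion before its local time becomes too large, and add independent noise that makes the martingale part of the error exactly Gaussian. Doob's inequality then shows that both modifications are negligible. No entropy bound, tightness criterion, ergodic theorem or martingale central limit theorem is used. For sufficiently smooth invariant densities, the known uniform results on kernel estimators follow in a few lines.

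*2000 Mathematics Subject Classification:* 60J60, 60F17, 62G05.

*Keywords and Phrases:* Ergodic diffusions, empirical density, local time, uniform central limit theorem, Gaussian coupling.

## 1 Introduction

Let $X$ be a stationary, ergodic solution of the stochastic differential equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

with $b$ and $\sigma>0$ continuous, and let $f$ be its invariant density. The empirical measure of the path $\{X_u:u\le t\}$ has a continuous density $f_t$, called the empirical density. Van Zanten [13, theorem 3.2] proved that, under two integrability conditions $C_1$ and $C_2$, the random maps $\sqrt t(f_t/f-1)$ converge weakly to a Gaussian process in $\ell^\infty(I)$, for every compact subinterval $I$ of the state space. This is the main theorem of [13], and the limit theorems for kernel estimators in that paper rest on it. Our aim is to prove it by elementary stochastic calculus.

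The error $f_t/f-1$ is the sum of a small boundary term and a family of martingales indexed by the space variable. The difficulty is to control this family uniformly. In [13], finite-dimensional convergence comes from the ergodic theorem and the martingale central limit theorem. Tightness comes from an entropy theorem of Nishiyama [9], whose hypothesis is checked with a uniform law of large numbers from the separate paper [12]. That last step is where $C_1$ enters.

Kutoyants [6] had earlier obtained uniform weak convergence for a special class of equations. Van der Vaart and Van Zanten [11, theorems 2.1 and 2.6] later showed that $C_2$ alone is necessary and sufficient. They combine a uniform central limit theorem for martingales, based on majorizing measures, with a bound on the supremum of local time obtained by time change and Brownian scaling. So the removal of $C_1$ is not new. Moreover, [11] covers general regular diffusions, fixed starting points and general index classes, which we do not treat. The related concentration inequalities of [1] are proved by generic chaining.

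Our proof is based on the fact that the brackets of all the martingales are integrals against one function, the local time. We stop when the local time first reaches a level $c$ slightly above $t$ somewhere on a compact interval. At each point of the state space we then supply the missing local time by independent white noise. The resulting process has *exactly* the law of the limit. In particular it is bounded in probability, so the stopped local time stays within $O_P(\sqrt t)$ of the elapsed time. Hence the level $c$ is unlikely to be reached, and little noise was added. A single construction thus replaces the uniform law of large numbers, the finite-dimensional convergence and the tightness proof.

Two ingredients are borrowed. The martingale representation is formula (4.4) of [13], which we derive again below. Stopping a martingale and extending it so that its bracket becomes deterministic is a classical device in central limit theory; see [8, section 2], and [7, chapter 1] for stochastic integrals. Finite-dimensional versions with added Gaussian noise appear in [4, appendix A.3] and [5]. A related exact white noise is built from local time in [2], in connection with the Ray-Knight theorems. What we believe to be new is to carry out the completion level by level, so that it works in the supremum norm, and to obtain the required bound on the local time from the completion itself.

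## 2 Model assumptions

The functions $b$ and $\sigma$ are continuous on an open, possibly unbounded interval $(l,r)$, and $\sigma>0$ there. Fix $x_0\in(l,r)$ and put

$$s(x)=\exp\Big(-2\int_{x_0}^x\frac{b(y)}{\sigma^2(y)}\,dy\Big),\qquad f=\frac1{D\sigma^2s},\qquad D=\int_l^r\frac{dx}{\sigma^2(x)s(x)}. \tag{2.1}$$

We assume that $D<\infty$. We write $\mu$ for the probability measure with density $f$, and $F$ for its distribution function. The process $X$ is a solution of (1.1) with values in $(l,r)$, on a space with a filtration $(\mathcal F_t)$ satisfying the usual conditions, and $X_t$ has law $\mu$ for every $t$. The stationary ergodic diffusion of [13] satisfies these assumptions.

We use two textbook facts about the semimartingale local time $L_t(x)$ of $X$ [10, chapter VI, (1.5)–(1.7)]. The first is the Itô-Tanaka formula: if $\phi$ is locally a difference of convex functions, with left derivative $\phi'$, then

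$$\phi(X_t)-\phi(X_0)=\int_0^t\phi'(X_u)\,dX_u+\frac12\int L_t(z)\,d\phi'(z). \tag{2.2}$$

The second is that $L_t$ is a density of the measure $A\mapsto\int_0^t1_A(X_u)\sigma^2(X_u)\,du$, and that $L$ has a version that is jointly continuous and nondecreasing in $t$. (Continuity in $x$ holds because $\sigma>0$, so that $X$ spends zero time at each level.) Our $L$ is twice the local time used in [13].

The empirical density is $f_t=L_t/(t\sigma^2)$. It is convenient to work with $\ell_t=L_t/(\sigma^2f)=tf_t/f$, for which the occupation formula reads

$$\int_0^tg(X_u)\,du=\int g\,\ell_t\,d\mu,\qquad g\ge0. \tag{2.3}$$

We write $\|g\|_I=\sup_{x\in I}|g(x)|$, and $\|g\|_\mu$ for the norm of $L^2(\mu)$. All compact intervals are subintervals of $(l,r)$.

## 3 Main results

The only integrability condition in the main theorem is

$$C_2:\qquad\int\Big(\frac{F(1-F)}{\sigma f}\Big)^2d\mu<\infty .$$

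For $x\in(l,r)$, define

$$\lambda_x=2\,\frac{1_{(x,r)}-F}{\sigma f}.$$

Since $|1_{(x,r)}-F|\le F(1-F)/\min\{F(x),1-F(x)\}$, condition $C_2$ implies that $\lambda_x\in L^2(\mu)$.

**Theorem 3.1.** *Under the assumptions of section 2 and condition $C_2$, let $I$ be a compact interval. Then, as $t\to\infty$,*

$$\sqrt t\,(f_t/f-1)\rightsquigarrow G$$

*in $C(I)$, and hence in $\ell^\infty(I)$. Here $G$ is a continuous, centered Gaussian process with $E\,G(x)G(y)=\langle\lambda_x,\lambda_y\rangle_{L^2(\mu)}$.*

This is theorem 3.2 of [13], without the moment conditions $C_1$ on $b$, $\sigma$ and $\mu$. The proof is in section 4.1. Because $f$ is continuous, we immediately obtain theorem 3.1 and corollary 3.3 of [13] under the hypothesis $C_2$.

**Corollary 3.2.** *Under the assumptions of theorem 3.1, $\|f_t/f-1\|_I=O_P(t^{-1/2})$ and $\sqrt t(f_t-f)\rightsquigarrow fG$ in $C(I)$.*

We turn to the statistical consequences. Let $K$ be a symmetric, compactly supported probability density. The kernel estimator of $f^{(m)}$ and Banon's [3] estimator of the drift are

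$$\hat f^{(m)}_{t,h}(x)=\frac1{h^{m+1}t}\int_0^tK^{(m)}\Big(\frac{x-X_u}h\Big)du,\qquad \hat b_{t,h}=\tfrac12\sigma^2\,\frac{\hat f^{(1)}_{t,h}}{\hat f^{(0)}_{t,h}}+\sigma\sigma'.$$

**Corollary 3.3.** *Under the assumptions of theorem 3.1, let $h=h_t\to0$.*

*(i) If $m\ge0$, $f\in C^{m+2}$ and $K\in C^m$, then*

$$\Big\|h^m\sqrt t\,\big(\hat f^{(m)}_{t,h}-f^{(m)}\big)-1_{\{m=0\}}\sqrt t\,(f_t-f)\Big\|_I=o_P(1)+O(h^{m+2}\sqrt t).$$

*(ii) If $f\in C^3$ and $\sigma,K\in C^1$, then $\|\hat b_{t,h}-b\|_I=o_P\big(1/(h\sqrt t)\big)+O_P(h^2)$.*

Part (i), together with corollary 3.2, gives theorems 3.4 and 3.5 of [13]. Part (ii) gives theorem 3.6 of [13]. Both parts are proved in section 4.2.

Entropy methods appear once more in [13], in the passage to discrete observations. They can be avoided there too. Put

$$\tilde f^{(m)}_{n,h,\Delta}(x)=\frac1{h^{m+1}n}\sum_{i=1}^nK^{(m)}\Big(\frac{x-X_{(i-1)\Delta}}h\Big).$$

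The following bound, proved in section 4.3, implies theorem 3.7 of [13].

**Proposition 3.4.** *Under the assumptions of section 2, suppose that $b\in L^1(\mu)$, $\sigma\in L^2(\mu)$ and $K\in C^{m+1}$. Then there is a constant $C$ such that, for all $n\ge1$, $h>0$ and $0<\Delta\le1$,*

$$E\sup_x\big|\hat f^{(m)}_{n\Delta,h}(x)-\tilde f^{(m)}_{n,h,\Delta}(x)\big|\le C\,\frac{\sqrt\Delta}{h^{m+2}}.$$

## 4 Proofs

### 4.1 Proof of theorem 3.1

For $g\in L^2(\mu)$, let $M_u(g)=\int_0^ug(X_a)\,dW_a$. By (2.3), this martingale has bracket $\int g^2\ell_u\,d\mu$. Since each $X_u$ has law $\mu$, the Itô isometry gives $E\,M_T(g)^2\le t\|g\|_\mu^2$ for every stopping time $T\le t$.

We begin with the martingale representation. Put

$$\rho=\frac2{\sigma^2f},\qquad\pi_x=\rho\,(1_{(x,r)}-F),\qquad\Pi_x(y)=\int_{x_0}^y\pi_x(z)\,dz.$$

Then $\Pi_x(y)$ is continuous in $x$, and $|\Pi_x(y)|\le\Pi(y):=|\int_{x_0}^y\rho(z)\,dz|$.

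**Lemma 4.1.** *For each $x$, almost surely for all $u\ge0$,*

$$\ell_u(x)-u=\Pi_x(X_u)-\Pi_x(X_0)-M_u(\lambda_x).$$

*Proof.* By (2.1) we have $\rho=2Ds$, so $\rho'=-2b\rho/\sigma^2$. Also $\rho f=2/\sigma^2$. Hence

$$d\pi_x(z)=\rho(x)\,\delta_x(dz)-\frac2{\sigma^2(z)}\big(b(z)\pi_x(z)+1\big)\,dz.$$

Formula (2.2) and the occupation formula give

$$\Pi_x(X_u)-\Pi_x(X_0)=\int_0^u\pi_x(X_a)\,dX_a+\ell_u(x)-\int_0^u(b\pi_x+1)(X_a)\,da.$$

The terms containing $b$ cancel, and $\sigma\pi_x=\lambda_x$. □

Next we introduce the extra noise. On an extension of the probability space, let $B$ be a Brownian motion independent of $\mathcal F_\infty$. Let $v:(l,r)\to[0,1]$ be a random function, jointly measurable with respect to $\mathcal F_\infty$ and the Borel sets, and define

$$G_v(x)=\int_l^r\lambda_x(z)\sqrt{v(z)}\;dB_{F(z)}.$$

Given $\mathcal F_\infty$, this is a Wiener integral. So $G_v$ is conditionally centered Gaussian, with covariance $\int\lambda_x\lambda_y\,v\,d\mu$. The choice $v\equiv1$ gives the process $G$ of the theorem. For a compact interval $I=[p,q]$, put

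$$w_I=2\lambda_p^2+8(\lambda_p-\lambda_q)^2\in L^1(\mu).$$

**Lemma 4.2.** *The process $G_v$ has a continuous version, and $E\|G_v\|_I^2\le E\int w_I\,v\,d\mu$.*

*Proof.* For $x\in I$ we have $\lambda_p-\lambda_x=1_{(p,x]}(\lambda_p-\lambda_q)$. Therefore

$$G_v(p)-G_v(x)=\int_p^x(\lambda_p-\lambda_q)\sqrt v\;dB_F$$

is a continuous martingale in the variable $x$. Doob's $L^2$-inequality yields

$$E\|G_v\|_I^2\le2E\,G_v(p)^2+8E\big(G_v(p)-G_v(q)\big)^2=E\int w_I\,v\,d\mu.\qquad\square$$

The key point is that, for the right choice of $v$, the noise completes the stopped martingales to an exact copy of $G$.

**Lemma 4.3.** *Let $J$ be a compact interval, $c>0$, and $T$ a bounded stopping time such that $\ell_T\le c$ on $J$. Put $v=1-1_J\ell_T/c$. Then*

$$\Gamma(x)=G_v(x)-\frac{M_T(1_J\lambda_x)}{\sqrt c}$$

*has the same finite-dimensional distributions as $G$.*

*Proof.* Let $g=\sum_j\theta_j\lambda_{x_j}$ be a finite real linear combination, and put $N_u=M_{u\wedge T}(1_Jg)/\sqrt c$. Then

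$$\langle N\rangle_T=\int g^2(1-v)\,d\mu\le\|g\|_\mu^2.$$

Given $\mathcal F_\infty$, the variable $\sum_j\theta_jG_v(x_j)$ is centered normal with variance $\int g^2v\,d\mu=\|g\|_\mu^2-\langle N\rangle_T$. Conditioning on $\mathcal F_\infty$, we find

$$E\exp\Big(i\sum_j\theta_j\Gamma(x_j)\Big)=e^{-\|g\|_\mu^2/2}\;E\exp\big(-iN_T+\tfrac12\langle N\rangle_T\big).$$

By Itô's formula, $\exp(-iN+\frac12\langle N\rangle)$ is a local martingale. It is bounded, so the last expectation equals $1$. □

We can now prove the theorem. Fix a compact interval $J\supseteq I$ of positive length. For $t\ge1$, put

$$c=t+t^{3/4},\qquad T=t\wedge\inf\{u\ge0:\|\ell_u\|_J\ge c\}.$$

The process $\|\ell_u\|_J$ is adapted and continuous, and it starts at $0$. So $T$ is a stopping time and $\ell_T\le c$ on $J$. Let $v$ and $\Gamma$ be as in lemma 4.3.

The function $\kappa=1_{J^c}\lambda_x$ is the same for all $x\in J$. With $R(x)=\Pi_x(X_T)-\Pi_x(X_0)$, lemma 4.1 becomes

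$$\frac{\ell_T(x)-T}{\sqrt c}=\Gamma(x)-G_v(x)-\frac{M_T(\kappa)}{\sqrt c}+\frac{R(x)}{\sqrt c},\qquad x\in J. \tag{4.1}$$

All terms other than $\Gamma$ are continuous in $x$. We may therefore take $\Gamma$ continuous as well, and then $\Gamma$ and $G$ have the same law in $C(J)$. We use (4.1) twice.

*Step 1: with high probability, $T=t$.* If $T<t$, then $X_T\in J$. Otherwise $X$ would avoid $J$ during some time interval $[T-\varepsilon,T]$. By (2.3) and continuity we would have $\ell_{T-\varepsilon}=\ell_T$ on $J$, contradicting the minimality of $T$. So in all cases

$$\|R\|_J\le\Pi(X_0)+\Pi(X_t)+\|\Pi\|_J=O_P(1),$$

because $X_0$ and $X_t$ have law $\mu$.

The other three terms on the right of (4.1) are also bounded in probability. Indeed, $\|\Gamma\|_J$ has the law of $\|G\|_J$, and

$$E\|G_v\|_J^2\le\int w_J\,d\mu,\qquad E\,M_T(\kappa)^2\le c\,\|\kappa\|_\mu^2.$$

Hence $\|\ell_T-T\|_J=O_P(\sqrt t)$. On the event $\{T<t\}$, however, this norm is at least $c-t=t^{3/4}$. It follows that $P(T<t)\to0$. Consequently $\|\ell_T/c-1\|_J\to0$ in probability, which means that $v\to1_{J^c}$ uniformly, in probability.

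*Step 2: the error is close to $\Gamma$.* Put $\delta_J^2=\int_{J^c}w_I\,d\mu$. Step 1, lemma 4.2 and bounded convergence give

$$\limsup_{t\to\infty}E\|G_v\|_I^2\le\delta_J^2.$$

Moreover $\|\kappa\|_\mu\le\delta_J$, because $\kappa=1_{J^c}\lambda_p$ and $\lambda_p^2\le w_I$. On $\{T=t\}$, the left side of (4.1) equals $U_t=(\ell_t-t)/\sqrt c$. Since $P(T<t)\to0$ and $\|R\|_J/\sqrt c\to0$ in probability, (4.1) yields

$$\limsup_{t\to\infty}E\big(1\wedge\|U_t-\Gamma\|_I\big)\le2\delta_J.$$

Now $\Gamma$ has the law of $G$. So for every bounded Lipschitz function $\varphi$ on $C(I)$ there is a constant $C_\varphi$, not depending on $J$, such that

$$\limsup_{t\to\infty}\big|E\varphi(U_t)-E\varphi(G)\big|\le C_\varphi\,\delta_J.$$

The left side does not depend on $J$, and $\delta_J\to0$ as $J$ increases to $(l,r)$. Thus $U_t\rightsquigarrow G$ in $C(I)$. Finally, $\sqrt t(f_t/f-1)=\sqrt{c/t}\;U_t$ and $c/t\to1$. This proves the theorem. □

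### 4.2 Proof of corollary 3.3

Let $J$ be a compact interval containing $I$ in its interior, let $K$ vanish outside $[-a,a]$, and put $H_t=\sqrt t(f_t-f)$. For $x\in I$ and small $h$, the occupation formula gives

$$\hat f^{(m)}_{t,h}(x)=h^{-m}\int K^{(m)}(z)\,f_t(x-hz)\,dz.$$

If $f_t$ is replaced by $f$, then $m$ integrations by parts turn the right side into $\int K(z)f^{(m)}(x-hz)\,dz$. By Taylor's formula and the symmetry of $K$, this equals $f^{(m)}(x)+O(h^2)$, uniformly on $I$. Therefore

$$h^m\sqrt t\,\big(\hat f^{(m)}_{t,h}-f^{(m)}\big)(x)=\int K^{(m)}(z)\,H_t(x-hz)\,dz+O(h^{m+2}\sqrt t).$$

Since $\int K^{(m)}=1_{\{m=0\}}$, the integral differs from $1_{\{m=0\}}H_t(x)$ by at most $\omega(H_t,ah)\int|K^{(m)}|$, where $\omega$ is the modulus of continuity on $J$. For fixed $\eta,\varepsilon>0$, corollary 3.2 and the portmanteau theorem give

$$\limsup_{t\to\infty}P\big(\omega(H_t,ah)\ge\varepsilon\big)\le P\big(\omega(fG,\eta)\ge\varepsilon\big).$$

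The right side tends to $0$ as $\eta\downarrow0$. This proves (i).

For (ii), note that (2.1) implies $b=\frac12\sigma^2f'/f+\sigma\sigma'$. By (i) and corollary 3.2,

$$\|\hat f^{(0)}_{t,h}-f\|_I=O_P(t^{-1/2})+O(h^2),\qquad\|\hat f^{(1)}_{t,h}-f'\|_I=o_P\big(1/(h\sqrt t)\big)+O(h^2).$$

In particular, with probability tending to one, $\hat f^{(0)}_{t,h}\ge\frac12\min_If>0$ on $I$. On that event, $\|\hat b_{t,h}-b\|_I$ is at most a constant times the sum of these two norms. Since $t^{-1/2}=o(1/(h\sqrt t))$, the claim follows. □

### 4.3 Proof of proposition 3.4

The function $y\mapsto h^{-m-1}K^{(m)}((x-y)/h)$ has Lipschitz constant $h^{-m-2}\sup|K^{(m+1)}|$, whatever the value of $x$. The expectation in the proposition is therefore at most

$$\frac{\sup|K^{(m+1)}|}{h^{m+2}}\cdot\frac1{n\Delta}\sum_{i=1}^n\int_{(i-1)\Delta}^{i\Delta}E|X_u-X_{(i-1)\Delta}|\,du.$$

By (1.1) and the Itô isometry, each expectation in this sum is at most $\Delta\int|b|\,d\mu+\sqrt\Delta\,\|\sigma\|_\mu$. Since $\Delta\le\sqrt\Delta$, the bound follows. □
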